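# On the Limits of Controller Synthesis for Approximate Opacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate opacity asks that every secret run of a system be accompanied by a non-secret run whose outputs stay within distance $\delta$. We study the synthesis of controllers that enforce this property against an intruder who knows the controller. Controllers observe the full state and may enable several inputs. For finite systems we determine, for every output metric, exactly how much precision an algorithm must give up. With real outputs, initial-state opacity can be enforced optimally. For infinite-step opacity of deterministic systems, the best computable approximation factor is exactly two. For current-state opacity, and for infinite-step opacity of nondeterministic systems, no algorithm achieves any constant factor.

We then consider stabilizable linear systems with rational data, polytopic constraints and additive disturbances. When the *non-secret* states form a polytope, we give a synthesis algorithm for all three notions that is complete up to an arbitrarily small relaxation. Under strict feasibility, it respects the original constraints and approaches the optimal precision. When the *secret* states form a convex set instead, no such algorithm exists for current-state or infinite-step opacity, even if the state matrix satisfies $A^2=0$.

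## 1. Introduction

### 1.1. Motivations

A cyber-physical system can leak confidential information through its physical signals. Opacity excludes such leaks by requiring an innocent explanation for everything an intruder observes. Since physical measurements have limited precision, Yin and Zamani [YZ19] introduced *approximate opacity*, in which the explanation has to match the outputs only up to a distance $\delta$. They showed how to verify it for finite systems and, through finite abstractions, for incrementally stable control systems. They left the synthesis of controllers enforcing it as a problem for future work.

Synthesis involves a circularity that verification does not. If the intruder knows the controller, the innocent explanation must itself be a run of the closed loop. That run may become secret later, and it then needs an explanation of its own. For exact opacity, all these explanations share their past outputs, and a finite state estimate summarizes them. For approximate opacity, each may lie a further $\delta$ away.

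One might expect a modest loss of precision to remove the difficulty, as it does elsewhere in abstraction-based control. This paper determines when it does for finite systems, and identifies the role of convexity for linear systems.

### 1.2. Our Contributions

For $\delta\le\Delta$, we ask for an algorithm that either returns a controller enforcing precision $\Delta$ or correctly reports that precision $\delta$ cannot be enforced. Controllers are fully informed, non-blocking and set-valued.

Let $D_j(\delta)$ be the supremum of the distances that can be covered in the output space by $j$ steps of size at most $\delta$, and let $D_\infty=\sup_jD_j$. For finite systems, an algorithm exists **if and only if** the following condition holds (Theorem 4.1).

| Notion of opacity | Deterministic systems | Arbitrary systems |
|---|---|---|
| Initial-state | always | always |
| Infinite-step | $\Delta\ge D_2(\delta)$ | $\Delta\ge D_\infty(\delta)$ |
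| Current-state | $\Delta\ge D_\infty(\delta)$ | $\Delta\ge D_\infty(\delta)$ |

For real outputs and $\delta>0$, we have $D_2(\delta)=2\delta$ and $D_\infty(\delta)=\infty$. Thus passing to a finite abstraction does not by itself make synthesis solvable.

For linear systems with rational polytopic data and additive disturbances, we prove two complementary results.

- If the system is stabilizable and its non-secret set is a polytope, synthesis is solvable up to any tolerance $\varepsilon$ in the precision, the constraints and the non-secret set (Theorem 5.2). The controller blends overlapping copies of a solution of horizon $O(1/\varepsilon)$. Under strict feasibility, only the precision needs to be relaxed (Corollary 5.5).
- If the secret set is convex instead, synthesis for current-state and infinite-step opacity is undecidable even with a fixed tolerance, no active state constraint, and $A^2=0$ (Theorem 5.6).

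### 1.3. Related Works

Exact opacity can be enforced algorithmically when the controller sees at least as much as the intruder; see [DDM10] for the basic result and [XY20] for infinite-step opacity. Our algorithms for finite systems adapt these state-estimate techniques and the estimators of [YZ19]. Recent accounts identify incomparable observations as the main obstacle when the controller is public [Yin26, CMGY26]. The obstacle found here is present under full observation.

For approximate opacity, Hou et al. [HLYZ23], following [HYLZ19], transfer controllers for initial-state opacity from an abstraction to a concrete system. Zhong et al. [ZLCZ23] give sufficient conditions through barrier functions, for an intruder who does not know the controller. To our knowledge, no decidability classification was available, nor a complete procedure for the linear class treated here.

The closest negative results concern other information structures. With several intruders, the optimal control need not be regular [BBBCD07]. The existence of uniform strategies is undecidable for rational relations between plays [MP13]. Our reductions use one intruder and one fixed metric, and they must withstand the gap between $\delta$ and $\Delta$.

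Several ingredients are classical. Propagating a computation along indistinguishable histories goes back to [PR79, PR90]. Storing two rows and a counter modulo three is Nakamura's device for asynchronous cellular automata [Nak74]. Our linear controller combines a partition of unity with the error feedback used in tube-based control [MSR05]. Completeness up to a small relaxation is in the spirit of [Liu17].

### 1.4. Organization

Section 2 collects preliminaries, and Section 3 formulates the problem. Sections 4 and 5 treat finite and linear systems, respectively. Section 6 concludes. Two proofs are deferred to the Appendix.

## 2. Preliminaries

### 2.1. Notation

We write $\mathbb Z_p$ for the integers modulo $p$ and $e_i$ for unit vectors. The infinity norm and its induced matrix norm are denoted by $\|\cdot\|$, and the closed unit ball by $\mathcal B$. For a set $Z$ and $\varepsilon>0$, put
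$$Z^{\varepsilon}=Z+\varepsilon\mathcal B,\qquad Z^{-\varepsilon}=\{z:z+\varepsilon\mathcal B\subseteq Z\}.$$
Polytopes are convex and compact and have rational vertices.

### 2.2. System Model

As in [YZ19], a *system* is a tuple $S=(X,X_0,X_S,U,\to,Y,H)$. It has states $X$, initial states $X_0\ne\emptyset$, secret states $X_S$, inputs $U$, transitions ${\to}\subseteq X\times U\times X$, and an output map $H$ into a metric space $(Y,\mathbf d)$.

An input $u$ is *available* at $x$ if $x$ has a $u$-successor. The system is *deterministic* if such successors are unique, and *finite* if $X$ and $U$ are finite.

A *run* of length $N$ is a sequence $x_0u_0x_1\cdots u_{N-1}x_N$ of transitions with $x_0\in X_0$. Two runs of equal length are *$\delta$-close* if $\mathbf d(H(x_t),H(x'_t))\le\delta$ for all $t$.

### 2.3. A Tiling Problem

A *rule* is a partial map $\Phi:\Lambda^2\rightharpoonup\Lambda$ on a finite alphabet. A *tiling* for $\Phi$ is a map $c:\mathbb Z^2\to\Lambda$ such that
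$$c(n+1,t)=\Phi\big(c(n,t-1),c(n,t)\big)\quad\text{for all }n,t.\tag{2.1}$$
We call $c(n,\cdot)$ row $n$. By compactness, a tiling exists if and only if (2.1) can be satisfied on arbitrarily large finite squares.

**Theorem 2.1** ([Kar92]). *It is undecidable whether a given rule has a tiling.*

Kari states this for Wang tile sets in which a tile is determined by its north and west colors. To obtain the form above, let $\Phi$ map a west and a north neighbor to the tile that fits them, and take the antidiagonals as rows.

## 3. Enforcement of Approximate Opacity

### 3.1. Controllers and Behaviors

A *controller* assigns a set of enabled inputs to each run. Its closed loop consists of the runs that use only enabled inputs. After each such run, the enabled inputs must be available and must form a nonempty set. The intruder knows the controller but sees only outputs.

**Definition 3.1.** A set $K$ of runs is a *behavior* if:

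- (B1) $K$ contains $X_0$ and is closed under prefixes;
- (B2) every run in $K$ has a one-step extension in $K$;
- (B3) if $rux\in K$, then $rux'\in K$ for every $u$-successor $x'$ of the last state of $r$.

Behaviors are exactly the closed loops of controllers: given $K$, enable $u$ after $r$ when $rux\in K$ for some $x$. For finite systems, a controller has *finite memory* if its behavior is a regular language.

### 3.2. The Synthesis Problem

In a run of length $N$, the *protected instants* are $k=0$ for initial-state opacity, $k=N$ for current-state opacity, and all $k\le N$ for infinite-step opacity.

**Definition 3.2.** A behavior $K$ is *$\delta$-opaque* if, for every $r\in K$ and every protected instant $k$, some $r'\in K$ is $\delta$-close to $r$ and satisfies $x'_k\notin X_S$. We call $r'$ a *cover* of $r$. The precision $\delta$ is *enforceable* if a $\delta$-opaque behavior exists. The infimum of the enforceable precisions is denoted by $\delta^*$.

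A run that is non-secret at $k$ covers itself. Hence these are the three notions of [YZ19], applied to the closed loop. Infinite-step opacity implies the other two.

**Definition 3.3.** For $0\le\delta\le\Delta$, the problem $\mathrm{Syn}(\delta,\Delta)$ is the following. Given a system, either return a controller enforcing $\Delta$ or correctly report that $\delta$ is not enforceable.

## 4. Synthesis for Finite Systems

### 4.1. The Classification

Fix $(Y,\mathbf d)$ and $0\le\delta\le\Delta$. A finite system is given together with the list of pairs of its outputs that lie within distance $\delta$. Define
$$D_j(\delta)=\sup\{\mathbf d(y_0,y_j): y_0,\dots,y_j\in Y,\ \mathbf d(y_{i-1},y_i)\le\delta\text{ for all }i\},$$
and $D_\infty(\delta)=\sup_jD_j(\delta)$.

**Theorem 4.1.** *For finite systems with outputs in $Y$, the problem $\mathrm{Syn}(\delta,\Delta)$ is algorithmically solvable:*

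1. *always, for initial-state opacity;*
2. *if and only if $\Delta\ge D_2(\delta)$, for infinite-step opacity of deterministic systems;*
3. *if and only if $\Delta\ge D_\infty(\delta)$, for infinite-step opacity of arbitrary systems, and for current-state opacity of either deterministic or arbitrary systems.*

*In the solvable cases, the returned controller has finite memory. In the other cases, no algorithm distinguishes systems on which $\delta$ is enforceable from systems on which $\Delta$ is not.*

**Example 4.2.** If $\delta=0$ or $\mathbf d$ is an ultrametric, then $D_\infty(\delta)\le\delta$ and no precision is lost. For $Y=\{0,1,2\}\subset\mathbb R$, it is undecidable whether precision $1$ is enforceable for current-state or infinite-step opacity, even on deterministic systems. For $Y=\mathbb R$ and rational outputs, $\delta^*$ can be approximated within factor $2$, and within no smaller factor, in case 2. In case 3 it cannot be approximated within any constant factor.

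The positive half of the theorem uses state estimates.

**Proposition 4.3.** *In each case that Theorem 4.1 declares solvable, an algorithm solves $\mathrm{Syn}(\delta,\Delta)$ with finite-memory controllers.*

*Proof.* See the Appendix. ∎

### 4.2. Encoding Tilings by Chains of Covers

Fix $y_0,\dots,y_m\in Y$ with $\mathbf d(y_{i-1},y_i)\le\delta$ and $\mathbf d(y_0,y_m)>\Delta$. Then $m\ge2$. We say that a state has *level* $l$ if its output is $y_l$. Runs whose levels always differ by at most one are $\delta$-close. In $\Delta$-close runs, level $m$ never occurs opposite level $0$.

We store two rows of a tiling in each run. Along a chain of covers, one row fades out and is replaced, while the other stays at level $m$ and therefore cannot change.

Let $\Phi$ be a rule and $p=6m$. Write an integer $\tau$ as $3mn+s$ with $0\le s<3m$. Its residue modulo $p$ determines $s$ and $n\bmod2$. The three plants used below share the following structure.

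- There is one initial state, which is non-secret and has level $0$. The first input selects a *phase* $\tau\in\mathbb Z_p$, which never changes, and opens block $0$.
- The run proceeds through blocks $t=0,1,\dots$. Each block visits, in a fixed order, one *register slot* for each element of $\mathbb Z_2\times\Lambda$ and one *channel slot* for each element of $\mathbb Z_p$. Motion inside a block is forced.
- The input opening block $t$ selects letters $(\alpha_t,\beta_t)$. For $t\ge1$, it is available only if $\beta_t=\Phi(\alpha_{t-1},\alpha_t)$.
- Slot $(n\bmod2,\alpha_t)$ has level $\min(m,3m-s)$. Slot $((n+1)\bmod 2,\beta_t)$ has level $\min(m,s)$. All other register slots have level $0$.

The state records the phase, the slot and the data of the current block, so the plants are finite. Channel levels and secret states will be specified separately for each plant.

A run *follows a tiling $c$ at* the integer $\tau=3mn+s$ if its phase is $\tau\bmod p$ and $(\alpha_t,\beta_t)=(c(n,t),c(n+1,t))$ in every block.

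**Lemma 4.4.**

*(a) If two runs follow $c$ at $\tau$ and $\tau+1$, their register levels differ by at most one.*

*(b) Suppose that for every $b$ there are runs $r_0,r_1,\dots$, each with at least $b$ complete blocks, with the following properties for all $i$. The runs $r_i$ and $r_{i+1}$ are $\Delta$-close on the register slots of the first $b$ blocks. The phase of $r_{i+1}$ exceeds that of $r_i$ by one of $1,\dots,m$ modulo $p$. Then $\Phi$ has a tiling.*

*Proof.* (a) This is clear when $n$ does not change. When $s$ passes from $3m-1$ to $0$, row $n+1$ stays in the same slots at level $m$, and the other register drops from level $1$ to level $0$.

(b) Lift the phases to integers $\tau_0<\tau_1<\cdots$ with increments at most $m$. For every large $n$, choose $i_n$ with $\tau_{i_n}\in[3mn+m,\,3mn+2m]$.

For $i_n\le i\le i_{n+1}$, register $(n+1)\bmod2$ of $r_i$ has, in each block, one slot at level $m$ and all others at level $0$. By $\Delta$-closeness, in each of the first $b$ blocks this slot does not depend on $i$. Hence the letter $\beta_t$ of $r_{i_n}$ equals the letter $\alpha_t$ of $r_{i_{n+1}}$.

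Define $c(n,t)$ to be the letter $\alpha_t$ of $r_{i_n}$. Then (2.1) holds for all large $n$ and $1\le t<b$. Since $b$ is arbitrary, a tiling exists. ∎

### 4.3. The Unsolvable Cases

*Proof of Theorem 4.1.* By Proposition 4.3, only the negative statements remain. For each plant we show that a tiling makes $\delta$ enforceable for the relevant notion, and that any $\Delta$-opaque behavior $K$ for *current-state* opacity yields a tiling. Theorem 2.1 then applies.

Given a tiling $c$, let $K_c$ consist of all runs that follow $c$ at some integer. In each plant, $K_c$ is a behavior.

*Plant 1: nondeterministic systems, infinite-step opacity.* When a block is opened, the plant nondeterministically chooses a *lag* $j\in\{0,\dots,m\}$. Channel $\tau-j$ has level $m-j$, and all other channels have level $0$. The secret states are the last slots of blocks with lag $0$.

Consider a run of $K_c$ at $\tau$ with lags $j_t$. The run of $K_c$ at $\tau+1$ with lags $\min(j_t+1,m)$ is never secret. It lowers each positive channel level by one and leaves the other channels at $0$. By Lemma 4.4(a), it is a $\delta$-close cover at every instant.

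Conversely, (B1)–(B3) allow us to change the lag of the last block of any run in $K$. Take $r_0\in K$ ending at the end of its $b$-th block, with last lag $0$. Suppose $r_i$ has this form and has phase $\tau$. Its cover has some phase $\tau'$ and a last lag $j\ge1$. Channel $\tau$ has level $m$ in the last block of $r_i$, so it has positive level in the cover. This forces
$$\tau'=\tau+j,\qquad 1\le j<m.\tag{4.1}$$
Change the last lag of the cover to $0$ and call the result $r_{i+1}$. Lemma 4.4(b) gives a tiling.

*Plant 2: deterministic systems, current-state opacity.* Channel levels are as in Plant 1, but the input opening a block now selects the lag. It also decides whether the block is *flagged*. After a flagged block, only lag $0$ is available. The last slot of a block is secret unless the block is flagged and has positive lag. All other slots are non-secret.

A run of $K_c$ at $\tau$ that ends at a last slot is covered by the run at $\tau+1$ with lags $\min(j_t+1,m)$ in which only the last block is flagged.

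Conversely, let $r_0\in K$ cover a run ending at the end of its $b$-th block. Then $r_0$ ends with a flagged block. Given $r_i$ with this property, extend it in $K$ by one block, which necessarily has lag $0$. Let $r_{i+1}$ cover this extension. It again ends with a flagged block, and its phase satisfies (4.1). Lemma 4.4(b) gives a tiling.

Plants 1 and 2 prove case 3.

*Plant 3: deterministic systems, infinite-step opacity.* If $D_2(\delta)>\Delta$, we may take $m=2$. There are no lags or flags. Channel $\tau$ has level $2$, channels $\tau\pm1$ have level $1$, and the others have level $0$. The secret states are the channel slots $\tau$ and $\tau+1$.

A run of $K_c$ at $\tau$ is $\delta$-close to the runs at $\tau+1$ and $\tau-1$. The former is non-secret at channel slot $\tau$, and the latter at channel slot $\tau+1$. Hence $K_c$ is $\delta$-opaque.

Conversely, let $r_i\in K$ have phase $\tau$ and at least $b$ complete blocks. Extend or truncate it so that it ends at channel slot $\tau$ of its $(b+1)$-th block. Let $r_{i+1}$ be a cover. It has positive level at that slot, so its phase is $\tau-1$, $\tau$ or $\tau+1$. It is non-secret there, so its phase is $\tau+1$. Lemma 4.4(b) gives a tiling, which proves case 2. ∎

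**Corollary 4.5.** *In every unsolvable case of Theorem 4.1, there is a finite system on which $\delta$ is enforceable but no finite-memory controller enforces $\Delta$.*

*Proof.* Otherwise, a rule would have a tiling exactly when its plant has a regular behavior that is $\Delta$-opaque for current-state opacity. Whether a given finite automaton accepts such a behavior is decidable by a subset construction. Hence the rules with a tiling would be recursively enumerable. By compactness, so are the rules without one. This contradicts Theorem 2.1. ∎

**Remark 4.6.** For nondeterministic systems, the negative statements also hold for single-valued controllers. Add to the state a component $\omega\in U$ that affects neither outputs nor secrecy and is chosen arbitrarily at every instant. Given a behavior $K$ of the original system, play $\omega$ if $K$ enables it, and a fixed enabled input otherwise. This closed loop projects onto $K$. Conversely, every behavior of the enlarged system projects onto a behavior of the original one. Opacity depends only on the projection.

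## 5. Synthesis for Linear Control Systems

**Definition 5.1.** A *linear control system* $\Sigma$ is given by
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t,$$
with rational matrices and nonempty polytopes $\mathbb X_0\subseteq\mathbb X$, $\mathbb U$ and $\mathbb W$. Its *non-secret set* $\mathbb P\subseteq\mathbb X$ is a finite union of polytopes, and its *secret set* is $\mathbb X\setminus\mathbb P$.

We view $\Sigma$ as a system with states $\mathbb X$ and initial states $\mathbb X_0$. An input $u\in\mathbb U$ is available at $x$ if $Ax+Bu+\mathbb W\subseteq\mathbb X$, and the points of this set are then the $u$-successors. Outputs are compared in the infinity norm.

The systems $\Sigma^{\pm\varepsilon}$ are obtained by replacing $\mathbb X,\mathbb U,\mathbb P$ with $\mathbb X^{\pm\varepsilon},\mathbb U^{\pm\varepsilon},\mathbb P^{\pm\varepsilon}$. The sets $\mathbb X_0$ and $\mathbb W$ are unchanged.

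### 5.1. Convex Non-Secret Sets

**Theorem 5.2.** *Consider any of the three notions of opacity, and linear control systems for which $(A,B)$ is stabilizable and $\mathbb P$ is a polytope. There is an algorithm that, given $\Sigma$ and rationals $\delta\ge0$ and $\varepsilon>0$, either*

- *correctly reports that $\delta$ is not enforceable on $\Sigma$, or*
- *returns a controller enforcing $\delta+\varepsilon$ on $\Sigma^\varepsilon$.*

*For fixed $\Sigma$, it uses $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ arithmetic operations as $\varepsilon\to0$.*

Compute a rational matrix $F$ such that $A+BF$ is Schur stable, and a rational $\gamma\ge\sum_{i\ge0}\|(A+BF)^i\|$. Let $M$ be the diameter of $\mathbb X$, and let $a=\|A\|+\|B\|+2$. Choose a rational $\eta=\Theta(\varepsilon)$ and a positive integer $L=\Theta(1/\varepsilon)$ such that
$$\rho:=\gamma\big((a+1)\eta+M/L\big)\quad\text{satisfies}\quad(1+\|F\|+2\|C\|)(\eta+\rho)\le\varepsilon.\tag{5.1}$$

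Take finite $\eta$-dense subsets $\hat X_0,\hat X,\hat U,\hat W$ of $\mathbb X_0,\mathbb X,\mathbb U,\mathbb W$. Convex combinations of the vertices with weights on a grid give such sets of size $\eta^{-O(1)}$.

A *word* is a sequence
$$\hat x_0\,(\hat u_0,\hat w_0,\hat x_1)\cdots(\hat u_{N-1},\hat w_{N-1},\hat x_N),\qquad N\le2L,$$
with $\hat x_0\in\hat X_0$, triples in $\hat U\times\hat W\times\hat X$, and $\|\hat x_{t+1}-A\hat x_t-B\hat u_t-\hat w_t\|\le a\eta$. A *table* is a set $\mathcal T$ of words such that:

- (T1) $\mathcal T$ is closed under prefixes, and each of its words of length less than $2L$ has a one-step extension in $\mathcal T$;
- (T2) if $r(\hat u,\hat w,\hat x)\in\mathcal T$ and $\hat w'\in\hat W$, then $r(\hat u,\hat w',\hat x')\in\mathcal T$ for some $\hat x'$;
- (T3) for each word in $\mathcal T$ and each protected instant $k$, some word in $\mathcal T$ of the same length satisfies $\hat x'_k\in\mathbb P^\eta$ and $\|C\hat x_t-C\hat x'_t\|\le\delta+2\|C\|\eta$ for all $t$.

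A table is *complete* if it contains $\hat X_0$.

**Lemma 5.3.** *If $\delta$ is enforceable on $\Sigma$, then a complete table exists.*

*Proof.* Fix rounding maps onto the four finite sets that fix these sets and move points by at most $\eta$. Apply them to the states, inputs and disturbances of all runs of length at most $2L$ in a $\delta$-opaque behavior. By the choice of $a$, the results are words.

Completeness and (T1) follow from (B1) and (B2). Condition (T2) follows from (B3), applied with the disturbance $\hat w'\in\mathbb W$. Rounded covers give (T3). ∎

The next lemma passes from the horizon $2L$ to the infinite horizon.

**Lemma 5.4.** *A complete table yields a controller enforcing $\delta+\varepsilon$ on $\Sigma^\varepsilon$.*

*Proof.* *The controller.* It builds words $r^0,r^1,\dots$ of $\mathcal T$, whose entries we index by absolute time. Word $r^0$ starts at time $0$ at a point of $\hat X_0$ within $\eta$ of $x_0$. For $j\ge0$, word $r^{j+1}$ starts at time $jL$ at an arbitrary point of $\hat X_0$. Word $r^j$ ends at time $(j+1)L$.

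For $jL\le t<(j+1)L$, we call $r^j$ and $r^{j+1}$ *active*. Put
$$\varphi_i(t)=\max\{0,\,1-|t-iL|/L\},\qquad \bar x_t=\sum_i\varphi_i(t)\hat x^i_t .$$
The weights are supported on the active words and sum to one.

At time $t$, the controller chooses for each active word any $\hat u^i_t$ that occurs in a one-step extension of that word in $\mathcal T$. It applies
$$u_t=\sum_i\varphi_i(t)\hat u^i_t+F(x_t-\bar x_t).$$
From $x_{t+1}$ it recovers $w_t$. It then extends each active word within $\mathcal T$ by a triple $(\hat u^i_t,\hat w^i_t,\hat x^i_{t+1})$, in any way that satisfies
$$\Big\|w_t-\sum_i\varphi_i(t)\hat w^i_t\Big\|\le\eta.$$
By (T2), this is possible for every $w_t\in\mathbb W$, since both words can use the same rounding of $w_t$. Let $K$ be the set of runs produced by all these choices.

*Tracking.* Put $\chi_t=x_t-\bar x_t$. For $jL\le t<(j+1)L$,
$$\begin{aligned}\chi_{t+1}={}&(A+BF)\chi_t+\Big(w_t-\sum_i\varphi_i(t)\hat w^i_t\Big)\\&+\sum_i\varphi_i(t)\big(A\hat x^i_t+B\hat u^i_t+\hat w^i_t-\hat x^i_{t+1}\big)+\frac{\hat x^j_{t+1}-\hat x^{j+1}_{t+1}}{L}.\end{aligned}$$
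The last three terms have total norm at most $(a+1)\eta+M/L$, and $\|\chi_0\|\le\eta$. Hence $\|\chi_t\|\le\rho$ in every execution.

By convexity and (5.1), all states lie in $\mathbb X^\varepsilon$ and all inputs in $\mathbb U^\varepsilon$. Every initial state has an execution, every execution can be continued, and every disturbance can be answered after the input is chosen. Therefore $K$ is a behavior of $\Sigma^\varepsilon$.

*Opacity.* Fix an execution of length $N$ and a protected instant $k$. Each word $r^i$ with $\varphi_i(k)>0$ has an entry at time $k$, and that entry is protected in the word. Indeed, it is the first entry of $r^0$ for initial-state opacity, and the last entry built so far for current-state opacity.

Replace each such word by one supplied by (T3), and keep the other words. The new words form an execution: start the plant at the first entry of the new $r^0$, and use the disturbances $w'_t=\sum_i\varphi_i(t)\hat w'^{\,i}_t\in\mathbb W$. The resulting run lies in $K$ and satisfies
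$$\|Cx_t-Cx'_t\|\le\sum_i\varphi_i(t)\|C\hat x^i_t-C\hat x'^{\,i}_t\|+2\|C\|\rho\le\delta+\varepsilon .$$
Finally, $\bar x'_k\in\mathbb P^\eta$ because $\mathbb P$ is convex. Hence $x'_k\in\mathbb P^{\eta+\rho}\subseteq\mathbb P^\varepsilon$. ∎

*Proof of Theorem 5.2.* Start with all words, and repeatedly delete a word at which one of (T1)–(T3) fails. Each condition only asks for the presence of other words, so no word of any table is deleted. The result is therefore the largest table.

If it is not complete, Lemma 5.3 justifies a negative report. Otherwise, apply Lemma 5.4. The work is polynomial in the number of words, which is $\eta^{-O(L)}$. ∎

We call $\Sigma$ *strictly feasible with margin $\sigma>0$* if $\mathbb X_0\subseteq\mathbb X^{-\sigma}$ and some precision, however large, is enforceable on $\Sigma^{-\sigma}$.

**Corollary 5.5.** *Suppose, in addition to the assumptions of Theorem 5.2, that $\Sigma$ is strictly feasible with margin $\sigma$. For every rational $\varepsilon\in(0,\sigma]$, one can compute a number $\bar\delta$ and a controller enforcing $\bar\delta$ on $\Sigma$ itself, with*
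$$\delta^*\le\bar\delta\le\delta^*+(2+\|C\|M/\sigma)\,\varepsilon .$$

*Proof.* Let $K$ be a $\delta$-opaque behavior of $\Sigma$. By strict feasibility, $\Sigma^{-\sigma}$ has a $\|C\|M$-opaque behavior $K^\circ$. Put $\lambda=\varepsilon/\sigma$, and form all combinations $(1-\lambda)r+\lambda r^\circ$ of runs $r\in K$ and $r^\circ\in K^\circ$ of equal length.

For convex $Z$ we have $(1-\lambda)Z+\lambda Z^{-\sigma}\subseteq Z^{-\varepsilon}$. Any initial state or disturbance can be obtained by using it in both runs. Hence the combinations form a behavior of $\Sigma^{-\varepsilon}$. Combining covers shows that it is $(\delta+\lambda\|C\|M)$-opaque. The optimal precision of $\Sigma^{-\varepsilon}$ is thus at most $\delta^*+\lambda\|C\|M$.

Apply Theorem 5.2 to $\Sigma^{-\varepsilon}$ with precisions $0,\varepsilon,2\varepsilon,\dots$, until it returns a controller, say at $i\varepsilon$. Since $(Z^{-\varepsilon})^\varepsilon\subseteq Z$, this controller enforces $\bar\delta=(i+1)\varepsilon$ on $\Sigma$. If $i>0$, the preceding negative report gives $(i-1)\varepsilon\le\delta^*+\lambda\|C\|M$. The bound follows, and it is immediate if $i=0$. ∎

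### 5.2. Convex Secret Sets

We now show that convexity of $\mathbb P$ cannot be replaced by convexity of the secret set. Throughout this subsection, $\varepsilon=1/300$.

**Theorem 5.6.** *Fix $0<\delta\le\varepsilon$, and consider current-state or infinite-step opacity. Restrict attention to linear control systems with $A^2=0$, $\mathbb X_0=\{0\}$, $A\mathbb X+B\mathbb U+\mathbb W\subseteq\mathbb X$, and a convex secret set. No algorithm distinguishes the case in which $\delta$ is enforceable on $\Sigma$ from the case in which $\varepsilon$ is not enforceable on $\Sigma^\varepsilon$.*

In Section 4, the phase was constant along each run. In a relaxed linear system it can drift, and at earlier instants it can even move backwards from one cover to the next. The following lemma extracts a tiling nonetheless. In it, $i$ indexes covers and $t$ indexes time.

**Lemma 5.7.** *Suppose that for every $T$ there are real numbers $\theta(i,t)$, for integers $i\ge0$ and $0\le t\le T$, and letters $\ell_n(i,t)\in\Lambda$, defined for the integers $n$ with $|\theta(i,t)-n|\le\frac34$, such that:*

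*(a) $\theta$ changes by at most $\frac1{20}$ when $i$ or $t$ changes by one, and $\theta(i,T)$ increases to infinity with $i$;*

*(b) $\ell_n(i,t)=\ell_n(i+1,t)$ whenever both are defined;*

*(c) $\ell_{n+1}(i,t)=\Phi(\ell_n(i,t-1),\ell_n(i,t))$ whenever $t\ge1$ and $n+\frac14\le\theta(i,t)\le n+\frac12$.*

*Then $\Phi$ has a tiling.*

*Proof.* See the Appendix. ∎

*Proof of Theorem 5.6.* **Step 1: the system.** Let $\Phi$ be a rule. Choose an integer $m\ge1/\delta$, and put $R=20m$ and $p=3R$. A *cell* of *phase* $\tau$ is a triple $q=(\tau,\alpha,\beta)\in Q:=\mathbb Z_p\times\Lambda^2$. Writing $\tau=Rn+s$ with $n\in\mathbb Z_3$ and $0\le s<R$, define
$$g_q=\Big(1-\frac sR\Big)e_{(n,\alpha)}+\frac sR\,e_{(n+1,\beta)},\qquad v_q=(e_q,g_q,1)\in\mathbb R^Q\times\mathbb R^{\mathbb Z_3\times\Lambda}\times\mathbb R .$$
For a vector $v$ in this space, let $v[q]$ denote its $q$-th coordinate, $g(v)$ its middle block, and $h(v)$ its last coordinate.

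Let $\mathbb V$ be the convex hull of the $v_q$, and $\mathbb V_0$ the convex hull of $\mathbb V\cup\{0\}$. All their coordinates lie in $[0,1]$, so
$$\|g(v)-g_q\|\le1-v[q]\qquad(v\in\mathbb V_0).\tag{5.2}$$

The state is
$$x=(v,v^-,z,w)\in\mathbb X:=\mathbb V_0\times\mathbb V_0\times[0,1]^{\mathbb Z_p}\times[-2,0]^{\mathbb Z_p},$$
and it starts at $0$. At each step, $v^-$ receives the old value of $v$. An input in $\mathbb U=\mathbb V\times[0,1]^{\mathbb Z_p}$ overwrites $(v,z)$, and a disturbance in $[-2,0]^{\mathbb Z_p}$ overwrites $w$. Thus $A^2=0$ and $\mathbb X$ is invariant. The output is $(g(v),g(v^-),\zeta)$, where $\zeta=z+w$.

Call $(q^-,q)$ a *legal pair of phase $\tau$* if $q^-=(\tau,\alpha^-,\beta^-)$, $q=(\tau,\alpha,\beta)$ and $\beta=\Phi(\alpha^-,\alpha)$. A state belongs to $\mathbb P$ if $h(v^-)\le0$, or if some legal pair, of phase $\tau$ say, satisfies
$$(1-v[q])+(1-v^-[q^-])+\sum_{\nu\notin\{\tau-m,\dots,\tau\}}z_\nu\ \le\ \varepsilon(-1-w_\tau).\tag{5.3}$$
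Each of these conditions defines a half-space. Hence the secret set is convex.

**Step 2: a tiling makes $\delta$ enforceable.** Let $c$ be a tiling. Let $K_c$ consist of the runs for which, for some integer $\tau=Rn+s$, the input at every time $t$ satisfies:

- $v=v_q$, where $q=(\tau\bmod p,\,c(n,t),\,c(n+1,t))$;
- $z_{\tau-j}\le1-j/m$ for $0\le j\le m$, and all other coordinates of $z$ vanish.

The disturbances are arbitrary, so $K_c$ is a behavior.

Given such a run, define a run of $K_c$ at $\tau+1$ as follows. For $\nu\ne\tau+1$, put $z'_\nu=\max(z_\nu-1/m,0)$ and $w'_\nu=w_\nu$. For $\nu=\tau+1$, where $z_\nu=0$, put
$$(z'_\nu,w'_\nu)=\begin{cases}(1,\,w_\nu-1)&\text{if }w_\nu>-1,\\(0,\,w_\nu)&\text{otherwise.}\end{cases}$$
The $g$-outputs change by at most $1/R$, and $\zeta$ changes by at most $1/m$.

The new run is never secret. At times $0$ and $1$ it has $h(v^-)=0$. At later times, the left side of (5.3) vanishes for its legal pair of phase $\tau+1$, while $w'_{\tau+1}\le-1$. Thus $K_c$ is $\delta$-opaque for infinite-step opacity.

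**Step 3: covers advance the phase.** Conversely, let $K$ be an $\varepsilon$-opaque behavior of $\Sigma^\varepsilon$ for current-state opacity. At times $t\ge2$, every run has $h(v^-)\ge1-\varepsilon$. A non-secret state at such a time is therefore within $\varepsilon$ of a point of $\mathbb X$ satisfying (5.3).

At that point, all terms on the left of (5.3) are nonnegative, and the right side is at most $\varepsilon$. With (5.2), we conclude that the non-secret state satisfies
$$\|g(v)-g_q\|\le2\varepsilon,\qquad\|g(v^-)-g_{q^-}\|\le2\varepsilon.\tag{5.4}$$
It also satisfies $w_\tau\le-1+\varepsilon$, and $z_\nu\le2\varepsilon$ for $\nu\notin\{\tau-m,\dots,\tau\}$. Since $z_\nu\in[-\varepsilon,1+\varepsilon]$ and $w_\nu\le0$ in every run, we obtain
$$\zeta_\nu\le2\varepsilon\ \text{ for }\nu\notin\{\tau-m,\dots,\tau-1\},\qquad z_\tau\ge\zeta_\tau+1-\varepsilon.\tag{5.5}$$

Fix $T\ge2$. We construct runs $r_0,r_1,\ldots\in K$ of length $T$. Each $r_i$ will end in a non-secret state, with a legal pair of phase $\tau_i$ and with $z_{\tau_i}\ge1-3\varepsilon$. Write $\bar z$ for $z$ clipped coordinatewise to $[0,1]$.

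Take any run of length $T$ in $K$ and, using (B3), replace its last disturbance by $-\bar z$. Every coordinate of the final $\zeta$ is then at least $-\varepsilon$. Let $r_0$ be a cover. By (5.5), it has $z_{\tau_0}\ge1-3\varepsilon$.

Given $r_i$, replace its last disturbance by $w_{\tau_i}=0$ and $w_\nu=-\bar z_\nu$ for $\nu\ne\tau_i$. Let $r_{i+1}$ cover the result. At the final state of $r_{i+1}$, all coordinates of $\zeta$ are at least $-2\varepsilon$, and $\zeta_{\tau_i}\ge1-4\varepsilon>2\varepsilon$. By (5.5), we get $z_{\tau_{i+1}}\ge1-3\varepsilon$ and
$$\tau_{i+1}-\tau_i\in\{1,\dots,m\}\pmod p.\tag{5.6}$$
Changing a disturbance does not affect the $g$-outputs. Hence those of $r_i$ and $r_{i+1}$ are within $\varepsilon$ at all times.

**Step 4: extracting a tiling.** Every prefix of $r_i$ has a cover. By (5.4), for $2\le t\le T$ we can therefore choose a legal pair $(q^-(i,t),q(i,t))$ whose vectors $g_{q^-},g_q$ are within $3\varepsilon$ of $g(v^-),g(v)$ at time $t$ of $r_i$. For $t=T$, take the pair from Step 3. Then
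$$\|g_{q(i,t)}-g_{q(i+1,t)}\|\le7\varepsilon,\qquad\|g_{q(i,t-1)}-g_{q^-(i,t)}\|\le6\varepsilon,\tag{5.7}$$
where the second bound requires $t\ge3$.

Give a cell of phase $\tau$ the *angle* $\tau/R\in\mathbb R/3\mathbb Z$. We claim that if $\|g_q-g_{q'}\|\le d<\frac12$, the angles differ by at most $2d$. Indeed, some coordinate $(n,\alpha)$ of $g_q$ is at least $\frac12$, and it is positive in $g_{q'}$. Write its two values as $1-\mu$ and $1-\mu'$. The angles are $n\pm\mu$ and $n\pm\mu'$. If the signs agree, they differ by $|\mu-\mu'|\le d$. Otherwise, the remaining masses lie in different coordinates, so $\mu,\mu'\le d$.

By (5.7), the angles of $q(i,t)$ at neighboring grid points differ by at most $14\varepsilon<\frac1{20}$. Around a unit square, these small increments sum to a multiple of $3$ of absolute value at most $\frac15$, hence to zero. The angles therefore lift to real numbers $\theta(i,t)$ with the same increments. By (5.6), $\theta(i+1,T)-\theta(i,T)\in[\frac1R,\frac1{20}]$. This is condition (a) of Lemma 5.7.

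If $|\theta(i,t)-n|\le\frac34$, then $g_{q(i,t)}$ has exactly one nonzero coordinate of the form $(n\bmod3,\ell)$, and its value is at least $\frac14$. Put $\ell_n(i,t)=\ell$. The first bound in (5.7) gives (b).

Finally, let $t\ge3$ and $n+\frac14\le\theta(i,t)\le n+\frac12$. Write $\alpha^-,\alpha,\beta$ for the letters of the legal pair at $(i,t)$. Then $\ell_n(i,t)=\alpha$ and $\ell_{n+1}(i,t)=\beta$. By (a), $\ell_n(i,t-1)$ is defined, and by the second bound in (5.7) it equals $\alpha^-$. Legality gives (c).

After shifting $t$ by two, Lemma 5.7 yields a tiling. Together with Step 2 and Theorem 2.1, this proves the theorem. ∎

## 6. Conclusion

We classified the synthesis problem for approximate opacity of finite systems, with fully informed set-valued controllers known to the intruder. The unavoidable loss of precision is governed by chains of nearby outputs. For stabilizable linear systems with polytopic data, a convex non-secret set allows covers to be blended, which reduces synthesis up to a tolerance $\varepsilon$ to a horizon $O(1/\varepsilon)$. A convex secret set does not suffice for current-state or infinite-step opacity.

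Theorem 5.6 uses disturbances and systems of unbounded dimension. We leave open its analogues without disturbances or in a fixed dimension, as well as the optimal dependence on $\varepsilon$ in Theorem 5.2.

## Appendix: Proofs Not Contained in the Main Body

*Proof of Proposition 4.3.* We use the standard fact that finite safety games can be solved effectively, with positional winning strategies.

*Case 1.* Solve the safety game of avoiding states with no available input. If it is lost from some initial state, no behavior exists. Otherwise, enabling all inputs that keep the state in the winning region gives the largest behavior $K_{\max}$.

Runs from non-secret initial states cover themselves, and enabling more of them only adds covers. We may therefore keep all such runs of $K_{\max}$.

Along a run from a secret initial state, track the current state and the set $E$ of last states of the $\delta$-close runs of $K_{\max}$ that start non-secret. This pair has a finite-state update rule. Opacity says exactly that $E$ never becomes empty. The remaining problem is thus a finite safety game, and solving it solves $\mathrm{Syn}(\delta,\delta)$.

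*Case 2.* Consider an infinite run $\pi$. At time $N$, let $E$ be the set of last states of all runs of $S$ that are $\delta$-close to the prefix of $\pi$ of length $N$. Let $E_k$ be the corresponding set for the runs that are non-secret at $k$. Call $\pi$ *good* if $E_k\ne\emptyset$ for all $k\le N$ and all $N$.

The triple $(x_N,E,\{E_k:k\le N\})$ ranges over a finite set and has a finite-state update rule. We can therefore decide whether an initial state has a good run and, if so, find an ultimately periodic one. If $\delta$ is enforceable, every infinite closed-loop run is good. So we may report failure if some initial state has no good run.

Otherwise, select an ultimately periodic good run for each initial state. Let $K$ consist of the prefixes of all infinite runs that are $\delta$-close to a selected run. This set is regular and satisfies (B1) and (B2). Determinism gives (B3).

By König's lemma, for every selected $\pi$ and every $k$, some infinite run is $\delta$-close to $\pi$ and non-secret at $k$. Its prefixes lie in $K$, and it is $D_2(\delta)$-close to every run that is $\delta$-close to $\pi$. Hence $K$ is $\Delta$-opaque.

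*Case 3.* Partition $H(X)$ into the classes of the equivalence relation generated by $\mathbf d(y,y')\le\delta$. Call a behavior *class-opaque* if Definition 3.2 holds with "$\delta$-close" replaced by "having the same sequence of classes". Every $\delta$-opaque behavior is class-opaque. Since $\Delta\ge D_\infty(\delta)$, every class-opaque behavior is $\Delta$-opaque. It suffices to solve synthesis for class-opacity.

Call a controller *uniform* if its decision depends only on the class sequence $o$ and the last state $x$. Given a class-opaque $K$, enable at $(o,x)$ every input that $K$ enables after some run with these data. The resulting closed loop $K'$ contains $K$. By induction and (B3), every pair $(o,x)$ realized in $K'$ is realized in $K$. Hence $K'$ is a behavior, and the covers in $K$ make it class-opaque. Uniform controllers therefore suffice.

For a uniform controller and a class sequence $o$, let $E$ be the set of last states of the closed-loop runs with class sequence $o$. Let $E_k$ be the corresponding set for the runs that are non-secret at $k$, and let $\mathcal E=\{E_k:k\text{ protected}\}$. Class-opacity says that $\emptyset\notin\mathcal E$ whenever $E\neq\emptyset$.

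Consider the game with positions $(E,\mathcal E)$. The controller assigns a nonempty set of available inputs to each $x\in E$, and loses if it cannot. The opponent picks a class met by the resulting successors. Each set is replaced by its successors in that class, and the set of non-secret states of the new $E$ is added to $\mathcal E$. For current-state opacity, only this last member is kept.

The initial positions are $(E,\{E\setminus X_S\})$, where $E$ ranges over the nonempty sets of initial states with outputs in a given class. The controller must avoid $\emptyset\in\mathcal E$. The winning strategies of this finite safety game are exactly the uniform class-opaque controllers, and a positional one has finite memory. ∎

*Proof of Lemma 5.7.* Shift $\theta$ and the row indices by an integer so that $0\le\theta(0,T)<1$. By (a),
$$\theta(i,t)\ge-T/20,\qquad\theta(0,t)<1+T/20 .$$

Call $(n,t)$ *stable* if $\ell_n(i,t)=\ell_n(i',t)$ whenever $i\le i'$, both letters are defined, and $\theta(j,t)\le n+\frac34$ for all $i\le j\le i'$. For $n\le n_0:=-\lceil T/20\rceil-1$, the letter $\ell_n$ is never defined, so $(n,t)$ is stable.

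We claim that if $(n,t-1)$ and $(n,t)$ are stable, then so is $(n+1,t)$. It suffices to compare consecutive indices $i<i'$ at which $\ell_{n+1}(\cdot,t)$ is defined, with $\theta(\cdot,t)\le n+\frac74$ between them. If $i'=i+1$, use (b).

Otherwise, $\theta(j,t)<n+\frac14$ for $i<j<i'$. Then $\theta(i,t)$ and $\theta(i',t)$ lie in $[n+\frac14,n+\frac3{10}]$, so (c) applies at both indices. On $[i,i']$, both $\theta(\cdot,t)$ and $\theta(\cdot,t-1)$ are at most $n+\frac7{20}$. By stability, the two applications of (c) have the same arguments. This proves the claim. By induction, $(n,t)$ is stable whenever $t\ge n-n_0$.

For $n\ge T/20+2$, let $i(n,t)$ be the first index with $\theta(i,t)\ge n-\frac34$. It exists and is positive, and $\ell_n$ is defined there. Put $c(n,t)=\ell_n(i(n,t),t)$.

Let $t\ge1$ and $i=i(n+1,t)$. Then $\theta(i,t)\in[n+\frac14,n+\frac3{10}]$, so (c) gives
$$c(n+1,t)=\Phi\big(\ell_n(i,t-1),\ell_n(i,t)\big).$$
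Both $i(n,t-1)$ and $i(n,t)$ are at most $i$. Up to index $i$, both $\theta(\cdot,t-1)$ and $\theta(\cdot,t)$ are at most $n+\frac7{20}$. If $(n,t-1)$ and $(n,t)$ are stable, the two arguments above therefore equal $c(n,t-1)$ and $c(n,t)$.

For large $T$, this proves (2.1) for all $T/20+2\le n\le T/4$ and $T/2\le t\le T$. These rectangles are arbitrarily large in both directions, so a tiling exists. ∎

## References

[BBBCD07] E. Badouel, M. Bednarczyk, A. Borzyszkowski, B. Caillaud, and P. Darondeau. Concurrent secrets. *Discrete Event Dynamic Systems*, 17(4):425–446, 2007.

[CMGY26] B. Cui, Z. Ma, A. Giua, and X. Yin. Opacity enforcing supervisory control with a priori unknown supervisors. arXiv:2604.04070, 2026.

[DDM10] J. Dubreil, P. Darondeau, and H. Marchand. Supervisory control for opacity. *IEEE Trans. Automatic Control*, 55(5):1089–1100, 2010.

[HLYZ23] J. Hou, S. Liu, X. Yin, and M. Zamani. Abstraction-based synthesis of controllers for approximate opacity. In *IEEE Conference on Decision and Control*, 2023.

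[HYLZ19] J. Hou, X. Yin, S. Li, and M. Zamani. Abstraction-based synthesis of opacity-enforcing controllers using alternating simulation relations. In *IEEE Conference on Decision and Control*, pages 7653–7658, 2019.

[Kar92] J. Kari. The nilpotency problem of one-dimensional cellular automata. *SIAM J. Computing*, 21(3):571–586, 1992.

[Liu17] J. Liu. Robust abstractions for control synthesis: completeness via robustness for linear-time properties. In *Hybrid Systems: Computation and Control*, 2017.

[MP13] B. Maubert and S. Pinchinat. Jumping automata for uniform strategies. In *FSTTCS*, LIPIcs 24, pages 287–298, 2013.

[MSR05] D. Q. Mayne, M. M. Seron, and S. V. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica*, 41(2):219–224, 2005.

[Nak74] K. Nakamura. Asynchronous cellular automata and their computational ability. *Systems, Computers, Controls*, 5(5):58–66, 1974.

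[PR79] G. L. Peterson and J. H. Reif. Multiple-person alternation. In *IEEE Symposium on Foundations of Computer Science*, 1979.

[PR90] A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. In *IEEE Symposium on Foundations of Computer Science*, 1990.

[XY20] Y. Xie and X. Yin. Supervisory control of discrete-event systems for infinite-step opacity. In *American Control Conference*, 2020.

[Yin26] X. Yin. Opacity in discrete event systems: a perspective and overview. arXiv:2602.22713, 2026.

[YZ19] X. Yin and M. Zamani. On approximate opacity of cyber-physical systems. arXiv:1902.09411, 2019. Journal version, with S. Liu: *IEEE Trans. Automatic Control*, 66(4):1630–1645, 2021.

[ZLCZ23] B. Zhong, S. Liu, M. Caccamo, and M. Zamani. Secure-by-construction synthesis for control systems. arXiv:2307.02564, 2023.
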